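# Strong convergence of a hybrid method for mappings and semigroups of asymptotically strictly pseudocontractive type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a restarted hybrid method that converges strongly to the nearest fixed point of every continuous mapping of asymptotically $\kappa$-strictly pseudocontractive type with $\kappa<1/3$ that has a fixed point. The domain is any closed convex subset of a Hilbert space. The defining inequality need only be uniform in one of its two variables, and the class contains Kirk's mappings of asymptotically nonexpansive type. Each stage uses finitely many values of the mapping, and the only constant required is an upper bound below $1/3$ for $\kappa$. The same holds for continuous one-parameter semigroups. This extends the theorems of Kim and Xu and of Liu, Wang and Su. We also prove two impossibility results for deterministic methods that use only values of the mapping. Such a method cannot converge for all asymptotically nonexpansive mappings while keeping the usual bound $\|x_n-x_0\|\le \operatorname{dist}(x_0,F(T))$, and it cannot find the nearest fixed point in general if the remaining uniformity is dropped.

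*AMS Mathematics Subject Classification:* 47H09, 47H10, 47H20, 47J25.

*Key words and phrases:* Strong convergence, hybrid method, asymptotically nonexpansive type, strict pseudocontraction, semigroup, error bound.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $x_0\in C$. For $T:C\to C$ we write $F(T)$ for the fixed point set and put $A_m=I-T^m$. The metric projection onto a nonempty closed convex set $K$ is $P_K$, and $\rightharpoonup$ denotes weak convergence.

The mapping $T$ is *asymptotically nonexpansive* [7] if $\|T^mx-T^my\|\le k_m\|x-y\|$ on $C$ with $k_m\to1$. We work with a larger class. Let $0\le\kappa<1$. For $x\in C$ and a nonempty bounded set $B\subset C$, put
$$\delta_m(x,B)=\sup_{y\in B}\Big(\|T^mx-T^my\|^2-\|x-y\|^2-\kappa\|A_mx-A_my\|^2\Big)_+ .\tag{1.1}$$
We say that $T$ is of *asymptotically $\kappa$-strictly pseudocontractive type*, or briefly of *$\kappa$-type*, if $\delta_m(x,B)\to0$ for all such $x$ and $B$. No uniformity in $x$ is required.

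For $\kappa=0$ and bounded $C$, these are Kirk's mappings of asymptotically nonexpansive type [12]. The class also contains the mappings that are asymptotically nonexpansive in the intermediate sense [3], and the asymptotically $\kappa$-strict pseudocontractions of [11, 19]. If the uniformity in $y$ is dropped too, the case $\kappa=0$ becomes
$$\limsup_{m\to\infty}\|T^mx-T^my\|\le\|x-y\|\qquad(x,y\in C).\tag{1.2}$$
Continuous mappings satisfying (1.2) are called *ultimately nonexpansive* [6, 21].

The hybrid method goes back to Haugazeau (see [2]) and to Nakajo and Takahashi [15]. Kim and Xu [10] adapted it to asymptotically nonexpansive mappings on bounded sets. Liu, Wang and Su [13] added an Ishikawa step:
$$\begin{cases}
z_n=\beta_nx_n+(1-\beta_n)T^nx_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)T^nz_n,\\
C_n=\{z\in C:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
D_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\phi_n\},\\
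Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_0 .
\end{cases}\tag{1.3}$$
The tolerances $\theta_n,\phi_n$ are computed from $k_n$ and $\operatorname{diam}C$. They proved that $x_n\to P_{F(T)}x_0$ when $\sup\alpha_n<1$ and $\inf\beta_n>0$. They also gave a semigroup version based on integral means.

Related hybrid schemes treat asymptotically strict pseudocontractions [11], their uniformly continuous intermediate-sense versions [19, 22], and asymptotically pseudocontractive mappings [18, 23]. These results assume an asymptotic inequality that is uniform in both variables, and they build its constants into the half-spaces. Anchored schemes such as [20] tie their parameters to $k_m$ instead. The methods of Dehghan [4] and of Dehghan, Gharajelo and Afkhamitaba [5] do not need $k_m$. However, they project onto closed convex hulls of sublevel sets of $\|z-T^nz\|$, which cannot be formed from finitely many values of $T$.

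Our purpose is to dispense with both the uniformity in $x$ and the tolerances. Fix $\alpha\in(0,1)$ and $\Lambda>1$. The $n$-th *stage* uses a finite family $\mathcal W_n$ of self-mappings of $C$. For a single mapping we take
$$\mathcal W_n=\{T^m:n\le m\le2n\}.$$
Each stage starts afresh from $u_0=x_0$ and, for $i=0,\dots,n-1$, computes
$$\begin{cases}
v_i=\text{a point of }\{Wu_i:W\in\mathcal W_n\}\text{ farthest from }u_i,\\
y_i=\alpha u_i+(1-\alpha)v_i,\\
C_i=\{z\in C:\|y_i-z\|\le\|u_i-z\|\},\\
Q_i=\{z\in C:\langle u_i-z,x_0-u_i\rangle\ge0\},\\
u_{i+1}=P_{C_i\cap Q_i}x_0 .
\end{cases}\tag{1.4}$$
The stage ends early if $C_i\cap Q_i=\emptyset$. Among the indices for which $v_i$ was computed, we select one attaining
$$\rho_n=\min_i\big(\|u_i-x_0\|+\Lambda\|v_i-u_i\|\big),\tag{1.5}$$
and we put $x_n=u_i$ and $r_n=\|v_i-u_i\|$. For a single mapping, stage $n$ uses at most $2n^2$ values of $T$.

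The sets $C_i$ carry no tolerance and may cut off every fixed point. We show that, for large $n$, this happens only after a good iterate has been produced, and that (1.5) selects a good iterate.

The main result is Theorem 2.5. For continuous $T$ of $\kappa$-type with $F(T)\neq\emptyset$, it gives $x_n\to P_{F(T)}x_0$ whenever
$$\kappa<\tfrac13,\qquad \kappa<\alpha<1,\qquad \Lambda>\Lambda_\kappa:=\sqrt{\frac{1-\kappa}{1-3\kappa}} .\tag{1.6}$$
In particular, the single choice $\alpha=1/2$, $\Lambda=2$ serves for all $\kappa<3/11$, and hence for every mapping treated in [10, 13]. Theorem 2.6 covers every $\kappa<1$ under either of two additional hypotheses. Section 3 treats semigroups. Section 4 shows that methods of the form (1.3) cannot determine their tolerances from observed values, and that (1.1) cannot be weakened to (1.2).

The key step is an error bound in terms of orbit segments (Lemma 2.3). Its proof combines the averaging of orbits, due to Baillon [1], with the repeated passage to centres used by Goebel and Kirk [8] for uniformly Lipschitzian mappings. The rule (1.5) applies the familiar principle that an error bound yields an exact penalty.

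Two examples show how the class differs from earlier ones.

**Example 1.1.** Let $C$ be the positive part of the closed unit ball of $\ell^2$, with basis $e_0,e_1,\dots$, and put $N_m(x)=(\sum_{k\ge m}x(k)^2)^{1/2}$. Define
$$(Tx)(k)=f_k(x(k)),\qquad f_k(t)=\max\{0,\,2t-1-2^{-k}\}.$$
On $[0,1]$ we have $0\le f_k(t)\le t$, and $f_k^m=0$ for $m>k$. Hence
$$\|T^mx-T^my\|\le N_m(x)+N_m(y)\le\|x-y\|+2N_m(x),$$
so $T$ is a Lipschitzian mapping of $0$-type. For fixed $m$, take $x=e_k$ and $y=e_k/2$. Then
$$\langle T^mx-T^my,x-y\rangle-\|x-y\|^2\to\tfrac14\qquad(k\to\infty).$$
Thus $T$ is not even asymptotically pseudocontractive in the intermediate sense [18].

**Example 1.2.** Let $L=(1+\kappa)/(1-\kappa)$. On $\mathbb R$, put $Tt=-Lt$ for $t\ge0$ and $Tt=-t/L$ for $t<0$. Then $T^2=I$. Every difference quotient $s$ of every power lies in $[-L,1]$, where $s^2\le1+\kappa(1-s)^2$. So $T$ is of $\kappa$-type. Its odd powers have Lipschitz constant $L$, which approaches $2$ as $\kappa\uparrow1/3$.

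## 2. Convergence for mappings of $\kappa$-type

In this section $T:C\to C$ is of $\kappa$-type and need not be continuous. Put
$$F=\{x\in C:T^mx\to x\},\qquad L=\frac{1+\kappa}{1-\kappa},\qquad q=\frac{2\kappa}{1-\kappa}.$$
Let $y\in B$ and $\delta_m=\delta_m(x,B)$. Expanding the square in (1.1) gives
$$(1-\kappa)\|A_mx-A_my\|^2\le2\langle A_mx-A_my,x-y\rangle+\delta_m .\tag{2.1}$$
With $a=\|T^mx-T^my\|$ and $b=\|x-y\|$, (1.1) also gives $a^2-b^2\le\kappa(a+b)^2+\delta_m$, that is, $(1-\kappa)(a+b)(a-Lb)\le\delta_m$. Therefore
$$\|T^mx-T^my\|\le L\|x-y\|+\sqrt{\delta_m/(1-\kappa)} .\tag{2.2}$$

**Lemma 2.1.** *The set $F$ is closed and convex. It equals $F(T)$ if some power of $T$ is continuous. For $p\in F$ and bounded $B\subset C$,*
$$\theta_m(p,B):=\sup_{y\in B}\big(\|T^my-p\|^2-\|y-p\|^2-\kappa\|A_my\|^2\big)_+\to0 .$$

*Proof.* Let $p\in F$. By (2.2), the sets $T^m(B)$ are uniformly bounded for large $m$. Replacing $T^mp$ by $p$ in (1.1) therefore changes the supremum by $o(1)$, and so $\theta_m(p,B)\to0$.

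By (2.2), $\limsup_m\|A_mx\|\le(L+1)\|x-p\|$ for $x\in C$ and $p\in F$. Hence $F$ is closed.

Let $z=tp+(1-t)p'$ with $p,p'\in F$ and $t\in[0,1]$. The first part gives
$$(1-\kappa)\|A_mz\|^2\le2\langle A_mz,z-p\rangle+o(1),$$
and likewise for $p'$. Adding these with weights $t$ and $1-t$ yields $A_mz\to0$. So $F$ is convex.

Clearly $F(T)\subset F$. If $T^N$ is continuous and $x\in F$, then $T^Nx=\lim_mT^{N+m}x=x$. Thus $Tx=T^{mN+1}x\to x$. □

**Lemma 2.2.** *Let $b_n\in C$ and let $\ell_n\to\infty$ be positive integers. Suppose that the points $a_{n,j}=T^jb_n$, $0\le j<\ell_n$, all lie in one bounded set $B\subset C$. Put*
$$z_n=\frac1{\ell_n}\sum_{j<\ell_n}a_{n,j},\qquad\sigma_n^2=\frac1{\ell_n}\sum_{j<\ell_n}\|a_{n,j}-z_n\|^2 .$$
*If $z_n\rightharpoonup z$ and $\sigma_n\to\sigma$, then $z\in C$ and*
$$\limsup_{k\to\infty}\|A_kz\|^2\le2q\sigma^2,\qquad\limsup_{K\to\infty}\frac1K\sum_{k<K}\|A_kz\|^2\le q\sigma^2 .$$

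*Proof.* Since $C$ is closed and convex, $z\in C$. Put $d_{n,j}=a_{n,j}-z_n$ for $0\le j<\ell_n$, and $d_{n,j}=0$ for all other integers $j$. The sequence
$$R_n(k)=\frac1{\ell_n}\sum_{j\in\mathbb Z}\langle d_{n,j},d_{n,j+k}\rangle\qquad(k\in\mathbb Z)$$
is even and positive definite, and $|R_n(k)|\le R_n(0)=\sigma_n^2$. Passing to a subsequence, we may assume that $R_n\to R$ pointwise.

By Herglotz's theorem [9], a real positive definite sequence has the form $R(k)=\int_{(-\pi,\pi]}\cos(k\varphi)\,d\nu(\varphi)$ for a finite positive measure $\nu$. By dominated convergence,
$$\frac1K\sum_{k<K}R(k)\to\nu(\{0\})\ge0 .\tag{2.3}$$

Fix $k$ with $\delta_k(z,B)<\infty$, and put $E_k=2(\sigma^2-R(k))$. Let $M_n$ denote summation over $0\le j<\ell_n-k$ followed by division by $\ell_n$. For these $j$ we have $A_ka_{n,j}=d_{n,j}-d_{n,j+k}$. The points are bounded and $k$ is fixed, so as $n\to\infty$,
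$$M_nA_ka_{n,j}\to0,\qquad M_n(z-a_{n,j})\rightharpoonup0,\qquad M_n\|A_ka_{n,j}\|^2\to E_k .$$
The first limit holds in norm, because the sum telescopes. Moreover,
$$M_n\langle A_ka_{n,j},a_{n,j}-z\rangle=M_n\langle d_{n,j}-d_{n,j+k},d_{n,j}\rangle+\langle M_nA_ka_{n,j},z_n-z\rangle\to\tfrac12E_k .$$

Apply (2.1) with $x=z$ and $y=a_{n,j}$, apply $M_n$, and let $n\to\infty$. We get
$$(1-\kappa)(\|A_kz\|^2+E_k)\le E_k+\delta_k(z,B),$$
that is,
$$\|A_kz\|^2\le\frac q2E_k+\frac{\delta_k(z,B)}{1-\kappa}.\tag{2.4}$$
Now $\delta_k(z,B)\to0$ and $E_k\le4\sigma^2$. By (2.3), the Cesàro means of $E_k$ have a limit that is at most $2\sigma^2$. Both assertions follow. □

For $\kappa<1/3$ we have $q<1$ and $\Lambda_\kappa=(1-q)^{-1/2}$.

**Lemma 2.3.** *Let $\kappa<1/3$, and let $b_n$ and $\ell_n$ be as in Lemma 2.2. Suppose that $x_n\rightharpoonup x$ and*
$$\limsup_{n\to\infty}\frac1{\ell_n}\sum_{j<\ell_n}\|T^jb_n-x_n\|^2\le r^2,\tag{2.5}$$
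*where $r\ge0$. Then there is $w\in F$ with $\|w-x\|\le\Lambda_\kappa r$. In particular, $F\ne\emptyset$ if and only if $T$ has a bounded orbit.*

*Proof.* The average in (2.5) equals $\sigma_n^2+\|z_n-x_n\|^2$. Pass to a subsequence along which $z_n\rightharpoonup w_1$, $\sigma_n\to\sigma$ and $\|z_n-x_n\|\to t$. Then $\sigma^2+t^2\le r^2$ and $\|w_1-x\|\le t$.

Put $s_1=\sqrt q\,\sigma$, so that $s_1\le\sqrt q\,r$. By the Cauchy–Schwarz inequality,
$$\|w_1-x\|+\Lambda_\kappa s_1\le t+\Lambda_\kappa\sqrt q\,\sigma\le\sqrt{1+q\Lambda_\kappa^2}\;r=\Lambda_\kappa r .$$

By Lemma 2.2, $\limsup_k\|A_kw_1\|\le\sqrt2\,s_1$, so the orbit of $w_1$ is bounded. The same lemma shows that (2.5) holds for $x_n=b_n=w_1$ and $\ell_n=n$, with $s_1$ in place of $r$. We can therefore repeat the argument. Starting from $w_0=x$ and $s_0=r$, we obtain points $w_i\in C$ and numbers $s_i\ge0$, for $i\ge1$, such that
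$$s_i\le q^{i/2}r,\qquad\|w_i-w_{i-1}\|\le\Lambda_\kappa(s_{i-1}-s_i),\qquad\limsup_k\|A_kw_i\|\le\sqrt2\,s_i .$$
Thus $w_i$ converges to some $w\in C$ with $\|w-x\|\le\Lambda_\kappa r$. By (2.2),
$$\limsup_k\|A_kw\|\le(L+1)\|w-w_i\|+\sqrt2\,s_i$$
for every $i$. Hence $w\in F$.

For the last assertion, points of $F$ have bounded orbits. Conversely, take $x_n=b_n$ equal to a point with bounded orbit. □

The next lemma concerns one stage with an arbitrary finite family $\mathcal W_n$.

**Lemma 2.4.** *Let $\kappa<\alpha<1$, $p\in C$, $d=\|p-x_0\|$ and $\theta\ge0$. Suppose that*
$$\|Wy-p\|^2\le\|y-p\|^2+\kappa\|y-Wy\|^2+\theta$$
*for all $W\in\mathcal W_n$ and all $y\in C$ with $\|y-p\|\le d$. Let*
$$\eta\ge\max\Big\{\sqrt{\frac{\theta}{\alpha-\kappa}},\ \frac{2d}{(1-\alpha)\sqrt n}\Big\}.$$
*Then stage $n$ reaches an index $i<n$ with $\|v_i-u_i\|\le\eta$, and the first such index satisfies $\|u_i-x_0\|\le d$. In particular, $\rho_n\le d+\Lambda\eta$.*

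*Proof.* We have $p\in Q_0=C$. Suppose that $u_i$ is defined and $p\in Q_i$. Then
$$\|u_i-p\|^2+\|u_i-x_0\|^2\le d^2 .\tag{2.6}$$
If $i<n$ and $\|v_i-u_i\|\le\eta$, we are done. If $i<n$ and $\|v_i-u_i\|>\eta$, then
$$\begin{aligned}\|y_i-p\|^2&=\alpha\|u_i-p\|^2+(1-\alpha)\|v_i-p\|^2-\alpha(1-\alpha)\|v_i-u_i\|^2\\&\le\|u_i-p\|^2+(1-\alpha)\big(\theta-(\alpha-\kappa)\|v_i-u_i\|^2\big)\le\|u_i-p\|^2 .\end{aligned}$$
So $p\in C_i\cap Q_i$ and $u_{i+1}$ is defined. The characterization of the projection gives $p\in Q_{i+1}$.

Since $u_{i+1}\in C_i$,
$$(1-\alpha)\|v_i-u_i\|=\|y_i-u_i\|\le2\|u_{i+1}-u_i\| .$$
Since $u_{i+1}\in Q_i$,
$$\|u_{i+1}-x_0\|^2\ge\|u_i-x_0\|^2+\|u_{i+1}-u_i\|^2>\|u_i-x_0\|^2+\tfrac14(1-\alpha)^2\eta^2 .$$
If this case occurred for all $i<n$, we would have $\|u_n-x_0\|^2>n(1-\alpha)^2\eta^2/4\ge d^2$. This contradicts (2.6) for $i=n$. □

**Theorem 2.5.** *Let $C$ be a nonempty closed convex subset of a Hilbert space, let $T:C\to C$ be of $\kappa$-type, and assume (1.6). Define $x_n$ and $\rho_n$ by (1.4) and (1.5), with $\mathcal W_n=\{T^m:n\le m\le2n\}$.*

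(i) *If $F\ne\emptyset$, then $x_n\to P_Fx_0$ strongly and $\rho_n\to\operatorname{dist}(x_0,F)$.*

(ii) *If $F=\emptyset$, then $\rho_n\to\infty$.*

*The set $F$ is nonempty if $C$ is bounded. It equals $F(T)$ if some power of $T$ is continuous.*

*Proof.* Consider any subsequence along which $\rho_n$ is bounded. Pass to a further subsequence with
$$x_n\rightharpoonup x,\qquad\|x_n-x_0\|\to a,\qquad r_n\to r .$$
Put $b_n=T^nx_n$. By the choice of $v_i$, we have $\|T^jb_n-x_n\|\le r_n$ for $0\le j\le n$. Lemma 2.3, with $\ell_n=n$, gives
$$w\in F,\qquad\|w-x\|\le\Lambda_\kappa r .\tag{2.7}$$
In particular $F\neq\emptyset$, which proves (ii).

Now let $F\ne\emptyset$. Put
$$p=P_Fx_0,\qquad d=\|p-x_0\|,\qquad B_p=\{y\in C:\|y-p\|\le d\}.$$
For large $n$, apply Lemma 2.4 with $\theta=\max_{n\le m\le2n}\theta_m(p,B_p)$. This number tends to $0$ by Lemma 2.1, so $\limsup_n\rho_n\le d$.

Every subsequence therefore has a further subsequence as above. Along it,
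$$a+\Lambda r\le d\le\|w-x_0\|\le\|x-x_0\|+\Lambda_\kappa r\le a+\Lambda_\kappa r .$$
Since $\Lambda>\Lambda_\kappa$, we obtain $r=0$, $x=w\in F$ and $\|x-x_0\|=a=d$. Hence $x=p$. Weak convergence together with $\|x_n-x_0\|\to\|p-x_0\|$ gives $x_n\to p$ along this subsequence, and also $\rho_n\to d$. This proves (i).

The last two statements follow from Lemmas 2.3 and 2.1. □

The restriction $\kappa<1/3$ can be exchanged for asymptotic regularity. It can also be exchanged for knowledge of a tolerance, which is what the earlier hybrid methods assume.

**Theorem 2.6.** *Let $T$ be of $\kappa$-type with $\kappa<\alpha<1$ and $F\ne\emptyset$. Let $p$, $d$ and $B_p$ be as above.*

(a) *Suppose that $\sup_{y\in B}\|T^{m+1}y-T^my\|\to0$ for every bounded $B\subset C$. Then $x_n\to p$ for every $\Lambda>1$.*

(b) *Suppose that numbers $0\le\bar\theta_n\to0$ are given with $\max_{n\le m\le2n}\theta_m(p,B_p)\le\bar\theta_n$ for large $n$. Put*
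$$\eta_n=\max\{(\bar\theta_n/(\alpha-\kappa))^{1/2},\,n^{-1/4}\}.$$
*In place of (1.5), let $x_n$ be the first $u_i$ with $\|v_i-u_i\|\le\eta_n$, or $x_0$ if there is none. Then $x_n\to p$.*

*Proof.* (a) In proving Theorem 2.5(i) we used $\kappa<1/3$ only to obtain (2.7). Here $b_n=T^nx_n$ with $(x_n)$ bounded, so $\sup_j\|T^{j+1}b_n-T^jb_n\|\to0$. Thus $E_k=0$ in (2.4), and any weak cluster point $z$ of the means $z_n$ lies in $F$. Since $\|z-x\|\le r$, statement (2.7) holds with $1$ in place of $\Lambda_\kappa$. The rest of the proof is unchanged.

(b) For large $n$, Lemma 2.4 gives $\|x_n-x_0\|\le d$ and $\|T^mx_n-x_n\|\le\eta_n$ for $n\le m\le2n$. If a subsequence converges weakly to $x$, Lemma 2.2 applies with $b_n=T^nx_n$, $\ell_n=n$, $z=x$ and $\sigma=0$. So $x\in F$ and $\|x-x_0\|\le d$, which forces $x=p$. Strong convergence follows as before. □

**Remark.** Without one of these additional hypotheses, we do not know whether the range $1/3\le\kappa<1$ can be treated. The case $\kappa=1$ considered in [18, 23] is not covered. We make no claim about the speed of (1.4) relative to (1.3).

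## 3. Strong convergence theorem for semigroups of $\kappa$-type

Let $\Im=\{T(t):t\ge0\}$ be a family of continuous self-mappings of $C$. Assume that $T(0)=I$, that $T(s+t)=T(s)T(t)$, and that $t\mapsto T(t)x$ is continuous for each $x$. Write $F(\Im)$ for the set of common fixed points.

We call $\Im$ a *semigroup of $\kappa$-type* if the quantity (1.1), with $T(t)$ in place of $T^m$, tends to $0$ as $t\to\infty$ for every $x$ and $B$. The asymptotically nonexpansive semigroups of [10, 13] are of $0$-type.

Choose nonnegative integers $j_n\to\infty$, as slowly as desired, and put
$$\mathcal W_n=\{T(t):t\in[n,2n]\cap2^{-j_n}\mathbb Z\}.\tag{3.1}$$

**Lemma 3.1.** *Let $\Im$ be of $\kappa$-type with $\kappa<1/3$. Then $F(\Im)$ is closed and convex. Suppose that, along a subsequence, $x_n\in C$, $x_n\rightharpoonup x$ and $\max_{W\in\mathcal W_n}\|Wx_n-x_n\|\to r<\infty$. Then there is $w\in F(\Im)$ with $\|w-x\|\le\Lambda_\kappa r$.*

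*Proof.* Each $S_j=T(2^{-j})$ is a continuous mapping of $\kappa$-type. By Lemma 2.1, the sets $F(S_j)$ are closed and convex. They decrease as $j$ increases. A point of their intersection is fixed at all dyadic times, and hence at all times by continuity. So $F(\Im)=\bigcap_jF(S_j)$.

Fix $j$ and put $b_n=T(n)x_n$. If $j_n\ge j$ and $0\le i<n$, then $S_j^ib_n=Wx_n$ for some $W\in\mathcal W_n$. By Lemma 2.3, the set
$$\{w\in F(S_j):\|w-x\|\le\Lambda_\kappa r\}$$
is nonempty. These sets are weakly compact and decreasing in $j$, so they have a common point. □

**Theorem 3.2.** *Let $\Im$ be a semigroup of $\kappa$-type on a nonempty closed convex subset $C$ of a Hilbert space, and assume (1.6). Define $x_n$ and $\rho_n$ by (1.4), (1.5) and (3.1). If $F(\Im)\ne\emptyset$, which holds when $C$ is bounded, then $x_n\to P_{F(\Im)}x_0$ strongly. Otherwise $\rho_n\to\infty$.*

*Proof.* Any subsequence along which $\rho_n$ is bounded has a further subsequence with $x_n\rightharpoonup x$, $\|x_n-x_0\|\to a$ and $r_n\to r$. Lemma 3.1 gives $w\in F(\Im)$ with $\|w-x\|\le\Lambda_\kappa r$. Hence $F(\Im)\neq\emptyset$ if $C$ is bounded, and $\rho_n\to\infty$ if $F(\Im)=\emptyset$.

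Suppose that $F(\Im)\ne\emptyset$, and put $p=P_{F(\Im)}x_0$ and $d=\|p-x_0\|$. Since $T(t)p=p$, the definition of $\kappa$-type at $p$ gives the hypothesis of Lemma 2.4, with $\theta\to0$ as $n\to\infty$. Thus $\limsup_n\rho_n\le d$.

Along a subsequence as above, $a+\Lambda r\le d\le a+\Lambda_\kappa r$. So $r=0$, $a=d$ and $x=w=p$, and the subsequence converges strongly. Every subsequence has a further subsequence of this kind, so $x_n\to p$. □

**Remark.** Each stage samples the semigroup at finitely many times. No integral of $T(t)x$ or of a Lipschitz function is needed.

## 4. Two impossibility theorems

Let $C$ be the closed unit ball of $\ell^2$, with basis $e_0,e_1,\dots$, and let $x_0=e_0$.

A *method* is a deterministic rule which at step $n$ chooses a query $\xi_n\in C$, receives $T\xi_n$, and outputs $x_n\in\ell^2$. Its choices depend only on the values already received. It has to be defined only for mappings in the class under consideration. The procedure (1.4)–(1.5) is a method in this sense if we repeat the last output while a stage is in progress.

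A scheme that obtains $x_n$ by projecting $x_0$ onto a set containing $F(T)$, as (1.3) does, satisfies
$$\|x_n-x_0\|\le\operatorname{dist}(x_0,F(T))\qquad(n\ge1).\tag{4.1}$$
Our first result shows that this property must be given up when the constants $k_m$ are not supplied. The proof uses a resisting oracle in the sense of Nemirovski and Yudin [16]. It also uses McShane's theorem [14]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

**Theorem 4.1.** *Suppose that a method satisfies (4.1) for every asymptotically nonexpansive $T:C\to C$. Then there is a contraction $T_0:C\to C$ with $T_0x_0\ne x_0$ for which the method outputs $x_n=x_0$ for all $n$.*

*Proof.* We answer each query $\xi$ by $\varphi(\xi)e_1$, where $\varphi(\xi)\in(-1,1)$. We require that $\varphi(\xi)e_1\ne\xi$, and that
$$|\varphi(\xi)-\varphi(\xi')|<\tfrac12\|\xi-\xi'\|$$
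for distinct queries. At a new query, the range condition and these inequalities confine $\varphi(\xi)$ to finitely many open intervals that meet pairwise. Their intersection is a nonempty open interval, so a choice is possible.

By extension and truncation to $[-1,1]$, every finite history comes from a contraction. Hence the method is defined on it. In the same way, the whole history comes from a $\frac12$-contraction $T_0=\varphi(\cdot)e_1$. Its fixed point $p_0$ is not $x_0$ and is never queried.

Suppose that $x_n\ne x_0$ for some $n$, and let $A=\{\xi_1,\dots,\xi_n\}$. List the points of $A\cup T_0(A)$ as $a_0,\dots,a_{M-1}$, in order of nonincreasing distance from $p_0$. For $a\in A$, the point $T_0a$ is strictly closer to $p_0$ than $a$ is, so it comes later in the list. Choose a further point $a_M\in C$, distinct from these, with
$$\|a_M-x_0\|<\|x_n-x_0\| .$$

Let $f_0,\dots,f_{M-1}$ be orthonormal and orthogonal to all the $a_k$. Let $\gamma:[0,M]\to C$ be the polygonal path with $\gamma(k)=a_k$ and $\gamma(k+\frac12)=f_k$. It is injective and has finitely many affine pieces, so its inverse is Lipschitz. Extend this inverse to a Lipschitz function $\tau:C\to[0,M]$.

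Define $h(k)=k'$ if $a_k\in A$ and $T_0a_k=a_{k'}$, and $h(k)=M$ for the other integers $k\in[0,M]$. Interpolate linearly. Then $h(t)\ge\min\{t+1,M\}$ on $[0,M]$.

The Lipschitzian mapping $T=\gamma\circ h\circ\tau$ agrees with $T_0$ on $A$. For $m\ge M$ we have $T^m=\gamma\circ h^m\circ\tau\equiv a_M$. So $T$ is asymptotically nonexpansive and $F(T)=\{a_M\}$. The method produces the same $x_n$ for $T$ as for $T_0$, which contradicts (4.1). □

Ultimately nonexpansive mappings may have no fixed points [21]. The next theorem shows that the nearest fixed point is out of reach even when one fixed point is known. The proof is a Baire-type diagonal argument. For computability results on nonexpansive mappings, see Neumann [17].

**Theorem 4.2.** *No method converges, even weakly, to $P_{F(T)}x_0$ for every ultimately nonexpansive $T:C\to C$ whose fixed point set is $\{0\}$ or a segment with endpoint $0$.*

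*Proof.* **Step 1: a family of paths.** Let $\Omega$ be the set of $\omega\in\{0,1\}^{\mathbb N}$ with $\omega_0=1$. Let $\Omega_0$ consist of those $\omega$ with finitely many ones, and put $\Omega_1=\Omega\setminus\Omega_0$. For $\omega\in\Omega$, set
$$\varepsilon_0=1,\qquad\varepsilon_{i+1}=2^{-\omega_i}\varepsilon_i,\qquad c_i=(\varepsilon_i^2-\varepsilon_{i+1}^2)^{1/2}.$$
For integers $j\ge0$ and $0\le s\le1$, define
$$\Gamma(j+s)=\sum_{i<j}c_ie_i+(\varepsilon_j^2-s^2\varepsilon_{j+1}^2)^{1/2}e_j+s\,\varepsilon_{j+1}e_{j+1}.$$
This is a uniformly continuous path in the unit sphere. Its tail norms $N_i$, defined in Example 1.1, are $\varepsilon_i$ for $i\le j$, $s\varepsilon_{j+1}$ for $i=j+1$, and $0$ for $i>j+1$. If $\omega\in\Omega_1$, then $\Gamma(t)\to u:=\sum_ic_ie_i$ as $t\to\infty$, and we put $\Gamma(\infty)=u$.

**Step 2: a time function.** For a unit vector $y$, put
$$\psi_k(y)=\Big(1-\max_{1\le i\le k}(k+1-i)\,\Big|\frac{N_i(y)}{\varepsilon_i}-1\Big|\Big)_+,\qquad\tau(y)=\sum_{k\ge1}\psi_k(y).$$
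Call $y$, and each positive multiple of it, *exceptional for $\omega$* if $N_i(y)=\varepsilon_i$ for all $i$. This can happen only for $\omega\in\Omega_1$, since $N_i(y)\to0$. A given vector is exceptional for at most one $\omega$.

If $y$ is exceptional, every $\psi_k(y)$ equals $1$. So $\tau(y)=\infty$, and $\tau(y')\to\infty$ as $y'\to y$.

If $y$ is not exceptional, then $N_i(y)\ne\varepsilon_i$ for some $i$. There is then $K$ such that all $\psi_k$ with $k>K$ vanish near $y$. This remains true for every $\omega'$ with the same first $i$ digits as $\omega$. Hence $\tau$ is finite and continuous near $y$, and $\tau(y)$ is determined by finitely many digits of $\omega$.

At $\Gamma(j+s)$ we have $\psi_k=1$ for $k\le j$, $\psi_{j+1}=s$, and $\psi_k=0$ for $k>j+1$. Thus $\tau(\Gamma(t))=t$. This also holds for $t=\infty$ when $\omega\in\Omega_1$.

**Step 3: the mappings.** Define $T_\omega0=0$ and, for $x\neq0$,
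$$T_\omega x=\|x\|\,\Gamma\Big(\sqrt{\tau(x/\|x\|)^2+1}\Big).$$
By Step 2, $T_\omega:C\to C$ is continuous, and
$$T_\omega^mx=\|x\|\,\Gamma\Big(\sqrt{\tau(x/\|x\|)^2+m}\Big)\qquad(m\ge1).$$
For any two admissible values $t,t'$ of $\tau$, we have $\Gamma(\sqrt{t^2+m})-\Gamma(\sqrt{t'^2+m})\to0$. This follows from uniform continuity when both are finite, and from $\Gamma(t)\to u$ otherwise. Therefore
$$\|T_\omega^mx-T_\omega^my\|\to\big|\|x\|-\|y\|\big|\le\|x-y\|,$$
and $T_\omega$ is ultimately nonexpansive.

At a nonzero fixed point we must have $\tau=\sqrt{\tau^2+1}$, so $\tau=\infty$. Hence $F(T_\omega)=\{0\}$ for $\omega\in\Omega_0$, and $F(T_\omega)=[0,u]$ for $\omega\in\Omega_1$. Consequently
$$\langle P_{F(T_\omega)}x_0,e_0\rangle=\begin{cases}0,&\omega\in\Omega_0,\\ c_0^2=\tfrac34,&\omega\in\Omega_1 .\end{cases}\tag{4.2}$$

**Step 4: diagonalization.** Suppose that a method converges weakly to $P_{F(T_\omega)}x_0$ for every $\omega\in\Omega$. A *cylinder* is a nonempty subset of $\Omega$ obtained by prescribing finitely many initial digits.

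By Step 2 and induction, if the first $n$ queries made for $\omega$ are not exceptional, then the first $n$ answers are constant on a cylinder containing $\omega$. So are $x_n$ and $\xi_{n+1}$.

Let $Z\subset\Omega_1$ be the set of $\omega$ for which some query is exceptional. For $\omega\in Z$, the first exceptional query $\xi_n$ is constant on a cylinder $U\ni\omega$. The pair $(U,n)$ determines this query, and therefore determines $\omega$. So $Z$ is countable. It follows that every cylinder meets both $\Omega_0$ and $\Omega_1\setminus Z$.

For $\omega\notin Z$, each output $x_n$ is constant on a cylinder containing $\omega$. Choose $\omega$ alternately in $\Omega_0$ and in $\Omega_1\setminus Z$, each time inside the current cylinder. By (4.2), we obtain cylinders $U_1\supset U_2\supset\cdots$ and indices $n_1<n_2<\cdots$ such that, throughout $U_k$,
$$\langle x_{n_k},e_0\rangle<\tfrac14\quad(k\text{ odd}),\qquad\langle x_{n_k},e_0\rangle>\tfrac12\quad(k\text{ even}).$$
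The cylinders are compact, so they have a common point $\omega$. For $T_\omega$ the outputs do not converge weakly, a contradiction. □

**Remark.** For continuous mappings and $\kappa=0$, the supremum over $y$ in (1.1) is therefore decisive. With it, the single method (1.4)–(1.5) finds the nearest fixed point whenever a fixed point exists. Without it, no deterministic method based on values of the mapping does so in general.
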